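# Reachability of Optimal Solutions in Hierarchical Routing and Switch Placement

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint routing and switch placement asks for a short on-chip network that serves given communication pairs within a switch budget. Gailhard et al. build such networks by repeatedly splitting a switch in two, and their main theoretical result states that this process can always reach a global optimum. In this work, we show that the statement is false: for every budget of at least 13, there is an instance in which no optimal solution is reachable. We then give a short, self-contained proof of the statement for budgets of at most 6, which covers all of their experiments. Both results follow from an exact description of the reachable routings. Finally, we show that one change to the refinement rule makes the statement true for every budget.

## 1 Introduction

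The cost of an on-chip network depends on where its switches lie and on how its routes share them. The number of possible designs is very large, so search methods often explore only a structured family. It then matters whether that family contains an optimum.

Gailhard et al. [1] generate such a family from a single switch by *switch expansion*, *switch placement* and *route refinement*. Their Proposition 4.8 makes the following assertion, with no restriction on the budget.

> **Optimality claim.** In every instance, finitely many of these operations lead from the initial configuration to some globally optimal solution.

Their proof takes an optimum whose routes agree on common subpaths and merges its switches two at a time. It uses this agreement at every merge, but establishes it only before the first. A merge can destroy it (Example 4.5).

In this work, we show that the gap cannot be closed. **The claim is false, so it has no proof at full strength, simpler or otherwise.** We prove corrected versions by working from the top down: we divide the set of switches into two parts and treat each part separately. Agreement on common subpaths passes to subsets automatically. We make four contributions:

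- We characterize the reachable routings, and we reduce placement to the Hanan grid by a single rounding step (Propositions 4.1 and 4.4).
- We prove the claim for budgets of at most 6 (Proposition 4.6). The experiments in [1] use budgets from 2 to 5.
- We disprove the claim for every budget of at least 13, using the objective of those experiments and disjoint blockages (Proposition 4.7).
- We give a refinement rule under which the claim holds for every budget (Proposition 4.9).

## 2 Related Work

**Rectilinear placement.** The reduction of rectilinear Steiner trees to a finite grid is due to Hanan [2]. Larson and Sadiq [3] obtain finite candidate sets for facility location among barriers. Picard and Ratliff [4] solve rectilinear multifacility location through cuts along the coordinate axes. The grid statement needed here is Proposition 4.2 of [1], proved there by sliding groups of switches and analyzing shortest paths in a slab. We use the standard technique of random threshold rounding, in the spirit of [4], which avoids that analysis.

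**Path systems.** Families of paths that agree on common subpaths are called *consistent*, and are studied by Bodwin [5] and by Cizma and Linial [6]. Obtaining consistency by breaking ties among shortest paths is standard; see [6, Proposition 4.1]. Lemma A.5 of [1] applies this idea to the present problem with powers of two, as we do. Cizma and Linial also show that consistency survives the contraction of certain special edges, which they call persistent.

**Graph cuts.** Our splits are the analogue, for a family of routes, of convex cuts in graphs [7]. The counterexample uses a graph of girth five with no matching cut. Matching cuts are classical [8], and graphs of high girth without them appear in [9]. We claim no novelty for the graph itself.

Our contribution is to connect these notions to the search space of [1] and to force the obstruction in every optimum of a floorplan. Example 4.7 of [1] already gives an unreachable routing, but it is inconsistent and is not claimed to be optimal. None of our proofs relies on a cited result.

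## 3 Problem Formulation

**Notations.** We follow the model of [1]. Initiators and targets are called *terminals*. A *node* is a terminal or a switch.

### 3.1 Problem Setting

An instance consists of a rectangular floorplan $\Omega$, finitely many axis-parallel rectangular blockages inside it, terminals at fixed positions, a finite nonempty set $\mathcal R$ of initiator–target pairs, and a budget $S_{\max}$. Nodes and wires must avoid the interiors of the blockages. We assume that the remaining space is connected, and write $d(u,v)$ for the length of a shortest rectilinear path in it.

A *solution* consists of a set $\mathcal S$ of at most $S_{\max}$ switches, their positions, and one *route* for each $(i,t)\in\mathcal R$. A route is a sequence $(i,s_1,\dots,s_k,t)$ with $k\ge1$ distinct switches. As in Equation (1) of [1], switches may share a position or be unused.

### 3.2 Objective

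A *link* is an unordered pair of nodes that are consecutive on some route. Let $m_{uv}$ be the number of routes using the link $\{u,v\}$. For a fixed $\lambda\ge0$, the cost to be minimized is

$$
J=L_{\mathrm{wire}}+\lambda L_{\mathrm{route}}=\sum_{\text{links }\{u,v\}}(1+\lambda m_{uv})\,d(u,v).
$$

The experiments in [1] take $\lambda=\tfrac12$.

## 4 Method

**Overview.** We first settle the switch positions, then describe the routings that the hierarchy generates, and finally compare these with the optimal ones. The propositions are proved in Appendix A.

### 4.1 Candidate Switch Locations

Let $\mathcal X$ and $\mathcal Y$ be the sets of $x$- and $y$-coordinates of the terminals and blockage corners. The *extended Hanan grid* $\mathcal H$ consists of the points of $\mathcal X\times\mathcal Y$ that lie in no blockage interior.

**Proposition 4.1 (Grid placement).** *Every instance has an optimal solution with all switches on $\mathcal H$.*

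### 4.2 Switch Expansion and Route Refinement

The initial configuration has one switch $s$ and the routes $(i,s,t)$. We state the operations of [1] directly on routes, omitting the auxiliary route nodes that encode them there.

**Definition 4.2 (Construction step).** A *step* chooses a switch $s$, creates a new switch $s'$, and places both on $\mathcal H$. Independently on each route through $s$, it then replaces the entry $s$ by one of

$$
(s),\qquad(s'),\qquad(s,s'),\qquad(s',s).
$$

A solution is *reachable* if finitely many steps produce it from the initial configuration.

**Definition 4.3 (Split).** A switch $b$ lies *between* switches $a$ and $c$ if some route visits $a,b,c$ in this order or its reverse, not necessarily consecutively. A *split* of $X\subseteq\mathcal S$ is a partition of $X$ into two nonempty parts such that no switch of either part lies between two switches of the other.

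**Proposition 4.4 (Reachability criterion).** *A solution with at least two switches, all on $\mathcal H$, is reachable if and only if every set of at least two of its switches has a split.*

### 4.3 Optimality of the Hierarchical Search Space

Call a solution *consistent* if, whenever two routes both visit switches $a$ and $b$, their portions from $a$ to $b$ agree up to reversal. The proof in [1] applies this property after merging switches. The next example shows why that step is invalid.

**Example 4.5.** The switch sequences $(a,b)$, $(a,c)$ and $(b,x,c)$ are consistent. Merging the consecutive switches $a,b$ into $s$ gives $(s)$, $(s,c)$ and $(s,x,c)$. Now $s$ and $c$ are consecutive on one route and separated on another.

With few switches, consistency still guarantees a split.

**Proposition 4.6 (Optimality for small budgets).** *If $2\le S_{\max}\le6$, then for every $\lambda\ge0$ some optimal solution is reachable in exactly $S_{\max}-1$ steps.*

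When $S_{\max}=1$, a single placement of the initial switch suffices, by Proposition 4.1. For large budgets, every optimum can be out of reach.

**Proposition 4.7 (Failure for large budgets).** *Let $\lambda=\tfrac12$. For every $n\ge13$, there is an instance with $S_{\max}=n$ in which no optimal solution is reachable. Its blockages are pairwise disjoint, and its terminals have distinct positions.*

### 4.4 Extended Route Refinement

The obstruction disappears if the new switch need not be adjacent to its parent.

**Definition 4.8 (Extended step).** An *extended step* is a step in which each route through $s$ either stays unchanged, has $s$ replaced by $s'$, or has $s'$ inserted into any one of its links.

Definition 4.2 permits insertion only into the two links at $s$. The extended rule raises the number of alternatives per route from four to at most $S_{\max}+2$. Routes remain simple because $s'$ is new.

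**Proposition 4.9 (Optimality with extended steps).** *For every $S_{\max}\ge2$ and $\lambda\ge0$, some optimal solution is obtained from the initial configuration by $S_{\max}-1$ extended steps.*

### 4.5 Limitations

We do not settle the original claim for budgets from 7 to 12. The counterexample has many terminals, and we have not tried to reduce their number. The extended rule generates every routing, so it preserves feasibility but no longer prunes the set of routings.

## 5 Conclusion

The hierarchy of [1] generates exactly the routings in which every set of two or more switches can be split. With at most six switches, some optimum has this property, so the guarantee is valid for the experiments reported there. From thirteen switches on, the guarantee fails. Allowing the new switch to enter anywhere along an affected route restores it.

## Reproducibility Statement

Appendix A specifies the counterexample in full. Every argument can be checked by hand.

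## AI Use Statement

This paper, including its proofs, was written by an AI system. The proofs have not been machine-checked.

# Appendix

## A Proofs

### A.1 Rounding to the Hanan Grid

**Proposition 4.1 (restated).** *Every instance has an optimal solution with all switches on $\mathcal H$.*

*Proof.* Write $\mathcal X=\{x_1<\dots<x_r\}$. Draw $\theta$ uniformly from $(0,1)$ and set

$$
f(x)=x_1+\sum_{j<r}(x_{j+1}-x_j)\,\mathbf 1\big[x>x_j+\theta(x_{j+1}-x_j)\big].
$$

The map $f$ is nondecreasing, takes values in $\mathcal X$, and fixes each point of $\mathcal X$. For $x\le x'$, the $j$-th term contributes the length of $[x,x']\cap[x_j,x_{j+1}]$ to the expectation of $f(x')-f(x)$. Hence

$$
\mathbb E\,|f(x')-f(x)|\le|x'-x|. \tag{1}
$$

Define $g$ from $\mathcal Y$ in the same way. The map $F(x,y)=(f(x),g(y))$ takes values in $\Omega$ and fixes the terminals.

Take any solution and draw each link as a shortest rectilinear path. Apply $F$ to all switches and bends. Segments remain axis-parallel.

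A point or an axis-parallel segment misses a blockage interior $(a,b)\times(c,e)$ exactly when it lies in one of the half-planes $x\le a$, $x\ge b$, $y\le c$, $y\ge e$. Since $F$ maps each of these into itself, the new paths avoid the blockage interiors and the new switch positions lie on $\mathcal H$.

By (1), no path grows in expected length. So for some $\theta$ the new solution costs no more than the old one. Up to the names of the switches there are finitely many solutions on $\mathcal H$, and the cheapest of them is therefore optimal. ∎

### A.2 Characterization of the Reachable Routings

**Proposition 4.4 (restated).** *A solution with at least two switches, all on $\mathcal H$, is reachable if and only if every set of at least two of its switches has a split.*

*Proof.* **Necessity.** The condition is vacuous for the initial configuration. Suppose it holds before a step that expands $s$ into $s,s'$, and let $X$ be a set of at least two switches after the step.

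If $|X|=2$, its two singletons form a split. Otherwise, identify $s'$ with $s$, take a split of the image of $X$ in the old solution, and pull it back to $X$. Suppose a new route visits $a,b,c$ in order, with $a,c$ in one part and $b$ in the other. The image of $b$ differs from those of $a$ and $c$, since it lies in the other part. The images of $a$ and $c$ differ too, since $s$ and $s'$ are consecutive on any route containing both. The old route thus visits three distinct images in the same order, contradicting the choice of the split.

**Sufficiency.** We maintain a partition of the desired switch set $\mathcal S$ into blocks such that each desired route visits each block in at most one contiguous stretch. The current configuration has one switch per block, and its routes list the blocks in the order in which the desired routes visit them. The partition $\{\mathcal S\}$ gives the initial configuration.

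While some block $X$ has at least two elements, replace it by the parts $A,B$ of a split. The stretch of a route in $X$ changes part at most once, so it reads $(A)$, $(B)$, $(A,B)$ or $(B,A)$. These are the four alternatives of Definition 4.2, so one step realizes the new partition. When a block becomes a singleton, place its switch at the desired position. After $|\mathcal S|-1$ steps we have the desired solution. ∎

### A.3 Optimality for Small Budgets

**Proposition 4.6 (restated).** *If $2\le S_{\max}\le6$, then for every $\lambda\ge0$ some optimal solution is reachable in exactly $S_{\max}-1$ steps.*

*Proof.* Take an optimum on $\mathcal H$, and add unused switches on $\mathcal H$ until there are $S_{\max}$. Let $e_1,e_2,\dots$ be its links between switches, and give $e_j$ the weight $d(e_j)+\varepsilon2^j$. For small $\varepsilon>0$, minimum-weight paths in this graph are unique and are also shortest for $d$.

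In each route, replace the portion from the first switch to the last by the minimum-weight path. This adds no link and lengthens no route, so the solution stays optimal. It is now consistent, because subpaths of minimum-weight paths have minimum weight. By Proposition 4.4, the following lemma finishes the proof.

**Lemma A.1.** *In a consistent solution, every set $X$ of switches with $2\le|X|\le6$ has a split.*

*Proof.* Erase all nodes outside $X$ from the routes, and call the resulting sequences *traces*. The traces are still consistent. Call $C\subseteq X$ *convex* if no element of $X\setminus C$ lies between two elements of $C$. A split is then a partition into two nonempty convex sets. Singletons are convex, and by consistency so is every contiguous piece of a trace.

Suppose that $X$ has no split. Then every $u\in X$ is an interior entry of some trace, since otherwise $\{u\}$ and $X\setminus\{u\}$ would form a split. In particular, some trace has at least three entries.

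Suppose a trace has a contiguous piece $Q$ with $|X|-2$ entries, and let $u,v$ be the other two switches. Take a trace in which $u$ is interior. Its two neighbors there cannot both lie in the convex set $Q$, so one of them is $v$. Then $\{u,v\}$ is convex and forms a split with $Q$, a contradiction.

Every trace therefore has at most $|X|-3$ entries. This settles $|X|\le5$.

It remains to treat $|X|=6$, with all traces of at most three entries. Consider the distinct traces $(a,b,c)$ up to reversal, and call them *triples*. Call $\{a,b\}$ and $\{b,c\}$ the *sides* of the triple and $\{a,c\}$ its *base*. By consistency, distinct triples have distinct bases, and no base is a side.

Let $\ell$ be the number of distinct sides. Let $k$ be the number of switches that are the middle of exactly one triple. Each of these lies in at least two sides. Each of the other $6-k$ switches is the middle of at least two triples, and so lies in at least three sides. Counting the 15 pairs in $X$, and then the endpoints of sides, gives

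$$
\ell+k+2(6-k)\le15,\qquad 2\ell\ge2k+3(6-k).
$$

Thus $\ell\le k+3$ and $k\ge4$, so $\ell<2k$. Among the triples centered at those $k$ switches, two must therefore share a side. A side contains the middle of its triple, so the shared side is the pair $\{u,v\}$ of their middles.

This pair is convex. Its complement is also convex, because the only triple centered at $u$ contains $v$, and the only triple centered at $v$ contains $u$. We have found a split, a contradiction. This proves the lemma and the proposition. ∎

### A.4 Failure for Large Budgets

**Proposition 4.7 (restated).** *Let $\lambda=\tfrac12$. For every $n\ge13$, there is an instance with $S_{\max}=n$ in which no optimal solution is reachable. Its blockages are pairwise disjoint, and its terminals have distinct positions.*

*Proof.* We first give a graph whose two-edge paths admit no split. We then build an instance in which every optimum uses all of these paths.

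**The graph.** Let $K$ consist of a *rim* cycle $v_0v_1\cdots v_8$, three *hubs* $u_0,u_1,u_2$, and a center $o$. Join $v_j$ to $u_{j\bmod3}$, and join $o$ to each hub. There are 13 vertices and 21 edges. The hubs have degree 4, and the other ten vertices have degree 3.

Every cycle of $K$ has length at least five:

- A cycle with no hub is the rim.
- A cycle with exactly one hub consists of two edges at that hub and a rim path of at least three edges.
- Two hubs are nonadjacent and have only $o$ as a common neighbor, so no cycle of length three or four contains both.

Hence the two-edge paths of $K$ correspond bijectively to the pairs of vertices at distance two. Their number is $3\binom42+10\binom32=48$.

**Lemma A.2.** *If the vertices of $K$ are colored black and white so that each has at most one neighbor of the opposite color, then all have the same color.*

*Proof.* Say $o$ is white. At most one hub is black, so by rotating the rim we may assume that $u_1$ and $u_2$ are white. We use the following rule: a black rim vertex with a white hub has two black rim neighbors.

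By the rule, each of the pairs $\{v_1,v_2\}$, $\{v_4,v_5\}$, $\{v_7,v_8\}$ is monochromatic. The white hub $u_1$ has a neighbor in each pair, so at least two pairs are white. The rim vertex joining these two pairs is one of $v_0,v_3,v_6$. It has two white neighbors, so it is white. Together with $o$, it forces $u_0$ to be white.

All hubs are now white. By the rule, one black rim vertex would make the whole rim black. Since two of the pairs are white, no vertex is black. ∎

**The instance.** Add $n-13$ isolated vertices to $K$, and number the vertices $1,\dots,n$. Put $D=1000n$ and $M=102D$. Take the floorplan $[0,4n+4]\times[0,D+2]$ with the blockages

$$
[4j+1,\,4j+3]\times[1,\,D+1],\qquad j=1,\dots,n-1.
$$

Vertex $j$ is represented by the *site* $\mathbf q_j=(4j,\,D/2+1)$. A path between two sites must pass above or below the blockages that separate them, so

$$
d(\mathbf q_j,\mathbf q_k)=D+4|j-k|\qquad(j\ne k). \tag{2}
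$$

Create the following communication pairs, oriented arbitrarily:

- $M$ *local* pairs at each site, with both terminals assigned to that site;
- three pairs between sites $j$ and $k$ for each of the 21 edges $jk$;
- one pair between sites $j$ and $k$ for each of the 48 vertex pairs $\{j,k\}$ at distance two.

Each of these $nM+111$ pairs has its own initiator and its own target. Put the terminals at distinct points, each within distance $1/M$ of its site.

**A solution of cost less than $101D$.** Put one switch at each site. Send each local pair through the switch at its site, and every other pair along the shortest path in $K$.

There are 21 links between switches. Each has length at most $D+4n$, and together they are traversed $3\cdot21+2\cdot48=159$ times. Each of the $2(nM+111)$ terminal links costs at most $3/(2M)$, for a total of at most $4n$. Therefore

$$
J\le\Big(21+\tfrac{159}{2}\Big)(D+4n)+4n=100.5\,D+406\,n<101D.
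$$

Now fix any solution with $J<101D$. It suffices to show that this solution is unreachable.

**The switches are forced.** If some site had no switch within distance 1, each of its local routes would have length at least $2(1-1/M)$. These routes alone would cost at least $M-1>101D$. So every site $\mathbf q_j$ has a switch $s_j$ within distance 1. By (2), these $n$ switches are distinct, and they exhaust the budget.

Let *group* $j$ consist of $s_j$ and the terminals assigned to site $j$. Every node belongs to exactly one group. Call a link *long* if it joins different groups. By (2), a long link has length at least $D$.

**The routes are forced.** For each unordered pair $\{j,k\}$ of distinct sites, let $a_{jk}$ be the number of links joining groups $j$ and $k$. Let $b_{jk}$ be the total number of traversals of long links by routes with one terminal in each of these two groups. Put $c_{jk}=a_{jk}+\tfrac12b_{jk}$. Then

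$$
D\sum_{\{j,k\}}c_{jk}\le J<101D. \tag{3}
$$

A route between groups $j$ and $k$ uses at least one long link, and at least two if $a_{jk}=0$. This gives the following lower bounds on $c_{jk}$.

| Pair $\{j,k\}$ | If $a_{jk}=0$ | If $a_{jk}\ge1$ | Minimum |
|---|---|---|---|
| Edge (21 pairs) | $3$ | $5/2$ | $5/2$ |
| Distance two (48 pairs) | $1$ | $3/2$ | $1$ |
| Any other pair | $0$ | $1$ | $0$ |

The minima sum to $21\cdot\tfrac52+48=100.5$. Every $c_{jk}$ is a multiple of $\tfrac12$, so by (3) every $c_{jk}$ equals its minimum. This has three consequences.

1. Long links join only groups that are adjacent in $K$.
2. For each edge $jk$, exactly one link joins groups $j$ and $k$, and all three routes of that edge use it. A terminal lies on only one route, so this link is $\{s_j,s_k\}$.
3. The route of a pair $\{j,k\}$ at distance two uses exactly two long links. By the first two points, these are $\{s_j,s_w\}$ and $\{s_w,s_k\}$, where $w$ is the unique common neighbor of $j$ and $k$.

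Thus $s_w$ lies between $s_j$ and $s_k$ whenever $j$ and $k$ are distinct neighbors of $w$ in $K$.

**No split exists.** Let $X$ be the set of the 13 switches that correspond to the original vertices of $K$. A split of $X$ would color these vertices with both colors so that none has two neighbors of the opposite color. Lemma A.2 rules this out. Every reachable solution has its switches on $\mathcal H$, so Proposition 4.4 shows that our solution is unreachable. ∎

### A.5 Optimality with Extended Steps

**Proposition 4.9 (restated).** *For every $S_{\max}\ge2$ and $\lambda\ge0$, some optimal solution is obtained from the initial configuration by $S_{\max}-1$ extended steps.*

*Proof.* We show by induction that every solution with $k\ge2$ switches on $\mathcal H$ is obtained in $k-1$ extended steps. For $k=2$, one ordinary step suffices.

For $k>2$, choose any two switches $s,s'$. Delete $s'$ from each route that also contains $s$, and replace $s'$ by $s$ on all other routes. Discarding $s'$ leaves a solution with $k-1$ switches, which is obtained by induction. Every altered route contains $s$, so one extended step at $s$ undoes all the changes and places $s$ and $s'$ correctly.

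Apply this to the optimum of Proposition 4.1, after adding unused switches on $\mathcal H$ until there are $S_{\max}$. ∎
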